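# Differentiating Through Davis-Yin Splitting One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network to predict the costs of a linear program often requires differentiating through a solver. McKenzie, Wu Fung and Heaton use Davis-Yin splitting (DYS) for this purpose. Their key theorem states that, under the linear independence constraint qualification (LICQ), the Jacobian of the DYS operator at its fixed point has norm less than one. Their proof writes this Jacobian in terms of products of projections and then estimates a principal angle. We give a short proof that needs neither step. The inner product of the DYS operator with any fixed vector is a sum of one-variable functions, each with two slopes, and the theorem follows by summing squared slopes. The same formula shows that LICQ is necessary and that the operator contracts a whole neighborhood of its fixed point.

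## 1 Introduction

Routing, scheduling and packing decisions are often made before their costs are known. A network with weights $\Theta$ may then be used to predict a cost vector $w_\Theta$. To train it on the quality of the resulting decision, one relaxes and regularizes the underlying integer program (Wilder et al., 2019), arriving at

$$
x_\Theta \triangleq \operatorname*{arg\,min}_{Ax=b,\ x\ge 0}\ w_\Theta^\top x+\frac{\gamma}{2}\|x\|^2,\qquad \gamma>0. \tag{1}
$$

The `DYS-Net` model of McKenzie et al. (2024a) solves (1) by finding a fixed point $z_\Theta$ of a splitting operator $T_\Theta$. Implicit differentiation at this point requires $I-\partial T_\Theta/\partial z$ to be invertible. The obstacle is that $T_\Theta$ is nonsmooth and, in general, merely nonexpansive. Their main result (Theorem 6 there) overcomes this by showing that LICQ implies $\|\partial T_\Theta/\partial z\|<1$ at $z_\Theta$.

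**Contribution.** We study the scalar function $z\mapsto\langle y,T_\Theta(z)\rangle$, whose variables turn out to separate. This lets us do the following.

▷ We prove the theorem at full strength, directly from the definition of $T_\Theta$. The proof uses no auxiliary lemma, no matrix formula for the Jacobian and no angle between subspaces.

▷ We obtain the converse, and a contraction bound on an explicit neighborhood of $z_\Theta$.

▷ We show that the accompanying descent corollary needs an amended hypothesis, and we prove an amended version. The main theorem does not depend on this part.

## 2 Preliminaries

**The Splitting Operator.** Let $A\in\mathbb R^{m\times n}$ and assume (1) is feasible. Vectors carry the Euclidean norm and matrices the induced norm. Put $\mathcal C_1=\{x:Ax=b\}$ and $\mathcal C_2=\{x:x\ge0\}$, and let $P_{\mathcal C_j}$ denote the nearest-point projections. For a step size $\alpha>0$, the operator of Davis & Yin (2017) for (1) is

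$$
T_\Theta(z)\triangleq z-P_{\mathcal C_2}(z)+P_{\mathcal C_1}\big((2-\alpha\gamma)P_{\mathcal C_2}(z)-z-\alpha w_\Theta\big).
$$

Write $c\triangleq1-\alpha\gamma$ and, entrywise, $z^+\triangleq\max\{z,0\}$ and $z^-\triangleq\min\{z,0\}$. Since $P_{\mathcal C_2}(z)=z^+$ and $z=z^++z^-$, the definition reads

$$
T_\Theta(z)=z^-+P_{\mathcal C_1}\big(cz^+-z^--\alpha w_\Theta\big). \tag{2}
$$

Let $z_\Theta$ be any fixed point of $T_\Theta$. It is standard that one exists and that $x_\Theta=z_\Theta^+$. Indeed, with $x=z^+$ and $s=-z^-/\alpha$, the equation $T_\Theta(z)=z$ says that $Ax=b$ and $w_\Theta+\gamma x-s\in\operatorname{Range}(A^\top)$. As $z$ varies, $(x,s)$ runs over all complementary nonnegative pairs, so these are the KKT conditions of (1).

**Derivatives.** McKenzie et al. (2024a) define $\partial T_\Theta/\partial z$ by the chain rule, assigning $t\mapsto t^+$ the derivative $0$ at $t=0$. This is its left derivative. Since $T_\Theta(z)$ is an affine function of $(z,z^+)$, their Jacobian is exactly the matrix of left partial derivatives of $T_\Theta$. We keep this convention and set

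$$
J\triangleq\left.\frac{\partial T_\Theta}{\partial z}\right|_{z=z_\Theta}.
$$

In particular, $z_\Theta$ is allowed to have zero entries.

**Active Constraints.** Let $e_1,\dots,e_n$ be the standard basis, and let

$$
\mathcal A\triangleq\{i:[x_\Theta]_i=0\}=\{i:[z_\Theta]_i\le0\}.
$$

**Definition 1 (LICQ).** *We say LICQ holds at $x_\Theta$ when the rows of $A$ and the vectors $e_i$, $i\in\mathcal A$, together form a linearly independent family.*

## 3 Related Works

**Splitting and Jacobian-free backpropagation.** Wu Fung et al. (2022) introduce Jacobian-free backpropagation (JFB) and analyze it for contractive operators. McKenzie et al. (2024b) combine it with DYS to predict equilibria of games. The work closest to ours is McKenzie et al. (2024a). Theorem 2 below is theirs, as is the insight that the step size controls the null space of $A$ while LICQ controls its row space.

Li et al. (2026) bound every Clarke Jacobian of a related DYS operator, which projects onto a system of inequalities of full row rank using a step size in $(0,1)$. Their operator and hypotheses differ from those of Theorem 2. Corollary 3(i) gives the analogous conclusion in the present setting.

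**Angles between subspaces.** For Douglas-Rachford splitting on two subspaces, Bauschke et al. (2014) express the operator and its adjoint through products of projections, and identify the convergence rate as the cosine of the Friedrichs angle. For affine subspaces, Hesse & Luke (2013) characterize linear convergence to the intersection by a transversality condition, which parallels Corollary 3(ii). Raghunathan & Di Cairano (2015) analyze ADMM for quadratic programs under LICQ. They use the same null space and row space decomposition as we do, followed by angle estimates.

**Averaged operators.** Another standard route uses the fact that an averaged matrix with no nonzero fixed vector has norm less than one. See Jiang (2026) for a recent argument of this kind. Here that route would require the averagedness theorem of Davis & Yin (2017), its transfer to $J$, and a computation of the fixed vectors of $J$. Our proof uses none of these.

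## 4 The Backward Pass in Coordinates

**The Jacobian Bound.** The following is Theorem 6 of McKenzie et al. (2024a). We omit their assumption that $A$ has full rank, because LICQ implies it.

**Theorem 2.** *Let $0<\alpha<2/\gamma$ and let $x_\Theta$ satisfy LICQ. Then $\|J\|<1$.*

The complete proof is in Appendix A, and the idea is as follows. Split a vector as $y=u+v$, with $u$ in the null space of $A$ and $v$ in its row space. Then

$$
\langle y,T_\Theta(z)\rangle=\sum_{i=1}^n\big(v_iz_i^-+c\,u_iz_i^+\big)+\text{constant}.
$$

Thus $J^\top y$ takes its active entries from $v$ and its other entries from $cu$. If $u\ne0$, length is lost because $|c|<1$. If $v\neq0$, length is lost because LICQ forces a nonzero entry of $v$ to be discarded.

**Comparison with the Original Proof.** The original argument applies $J$ to a vector. This selects coordinates first and projects afterwards, so the loss of length occurs inside a projection, where it is measured by an angle. Working with $J^\top$ reverses the order, and the loss appears as squares omitted from a sum.

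| Step in McKenzie et al. (2024a) | In the present proof |
|---|---|
| SVD formula for $P_{\mathcal C_1}$ and its derivative (Lemmas 1 and 8) | Only the defining property of the projection is used. |
| Rewriting $J$ through products of subspace projections (Lemma 9 and Theorem 4) | No matrix is computed. |
| Passing from LICQ to a trivial intersection (Lemma 10), then to a positive principal angle | Definition 1 is applied once, as stated. |
| Separate treatment of trivial subspaces | Not needed. |
| Orthogonal splittings of input and output, with a cosine estimate | One splitting is made, and nonnegative terms are dropped. |

**Contraction and Necessity.** No quantitative information is lost. Define

$$
\rho\triangleq\max\Big\{\Big(\sum_{i\in\mathcal A}v_i^2\Big)^{1/2}:\ v\in\operatorname{Range}(A^\top),\ \|v\|\le1\Big\},\qquad \Gamma\triangleq\max\{\rho,|c|\}.
$$

**Corollary 3.** *Let $0<\alpha<2/\gamma$ and let $A$ have independent rows.*

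*(i) Under LICQ, $\Gamma<1$ and $T_\Theta$ is $\Gamma$-Lipschitz on the open neighborhood $\mathcal U=\{z:z_i>0\text{ for all }i\notin\mathcal A\}$ of $z_\Theta$.*

*(ii) If LICQ fails, then $\|J\|=1$ and $I-J$ is singular.*

By (i), the bound $\Gamma$ applies to $J$ and to every element of the Clarke Jacobian at $z_\Theta$. The number $\rho$ is the cosine that appears in the original proof, whose bound is $\max\{\sqrt\rho,|c|\}\ge\Gamma$.

**Descent.** Suppose $w_\Theta$ and a loss $\ell(x)$ are continuously differentiable. Let $B=\partial T_\Theta/\partial\Theta$, and let $g$ be $\nabla\ell(x_\Theta)$ with its entries in $\mathcal A$ set to zero. The implicit gradient and its JFB approximation are

$$
G_\Theta\triangleq B^\top(I-J^\top)^{-1}g,\qquad p_\Theta\triangleq B^\top g.
$$

The inverse exists by Theorem 2. If $z_\Theta$ has no zero entry, the implicit function theorem shows that $G_\Theta$ is the classical gradient of $\ell(x_\Theta)$.

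Corollary 7 of McKenzie et al. (2024a) asserts that JFB yields descent when $B^\top B$ is sufficiently well conditioned. Read literally, that hypothesis is too weak (see Remark 5). It suffices to control $BB^\top$ on the null space of $A$ instead. Let $\bar g$ be the orthogonal projection of $g$ onto

$$
\mathcal V\triangleq\{h:Ah=0,\ h_i=0\text{ for all }i\in\mathcal A\}.
$$

**Corollary 4.** *Under the hypotheses of Theorem 2, $G_\Theta=B^\top\bar g/(\alpha\gamma)$. If $BB^\top$ is positive definite on $\operatorname{Null}(A)$, and its condition number $\kappa$ there satisfies $\frac{\kappa-1}{\kappa+1}\|g\|<\|\bar g\|$, then $\langle p_\Theta,G_\Theta\rangle>0$.*

Whenever $G_\Theta\neq0$ we have $\bar g\ne0$, so the inequality holds for all $\kappa$ close enough to $1$.

## 5 Conclusions

Pairing the DYS operator with a fixed vector separates its variables. This reduces the Jacobian bound behind `DYS-Net` to a comparison of two sums of squares, valid for all $\alpha\in(0,2/\gamma)$ and at nonsmooth fixed points. It also shows that, when $A$ has independent rows, LICQ is exactly the condition under which the bound holds.

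## Appendix A: Proofs

Each statement is repeated above its proof.

**Theorem 2.** *Let $0<\alpha<2/\gamma$ and let $x_\Theta$ satisfy LICQ. Then $\|J\|<1$.*

*Proof.* Split any $y\neq0$ orthogonally as $y=u+v$, with $Au=0$ and $v=A^\top\lambda$. For every $\xi$, the point $P_{\mathcal C_1}(\xi)$ solves $Ax=b$ and differs from $\xi$ by a vector orthogonal to $\operatorname{Null}(A)$. Hence $\langle y,P_{\mathcal C_1}(\xi)\rangle=\langle u,\xi\rangle+\langle\lambda,b\rangle$. When we use this in (2), the terms $\pm\langle u,z^-\rangle$ cancel, leaving

$$
\langle y,T_\Theta(z)\rangle=\langle v,z^-\rangle+c\langle u,z^+\rangle+\langle\lambda,b\rangle-\alpha\langle u,w_\Theta\rangle. \tag{3}
$$

Taking left partial derivatives at $z_\Theta$ gives

$$
[J^\top y]_i=\begin{cases}v_i&\text{if } i\in\mathcal A,\\ c\,u_i&\text{if } i\notin\mathcal A.\end{cases} \tag{4}
$$

The step size condition says $|c|<1$, so

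$$
\|J^\top y\|^2=\sum_{i\in\mathcal A}v_i^2+c^2\sum_{i\notin\mathcal A}u_i^2\ \le\ \|v\|^2+\|u\|^2=\|y\|^2. \tag{5}
$$

Equality would force $u=0$ and $v_i=0$ for all $i\notin\mathcal A$. Then $0\ne y=A^\top\lambda=\sum_{i\in\mathcal A}v_ie_i$, contradicting LICQ. Thus (5) is strict. Choosing a unit vector $y$ that attains $\|J^\top\|$ yields $\|J\|=\|J^\top\|<1$. ∎

The rest of this appendix concerns only the corollaries. We keep the notation $y=u+v$, and note that (3)–(5) were derived without LICQ.

**Corollary 3.** *Let $0<\alpha<2/\gamma$ and let $A$ have independent rows. (i) Under LICQ, $\Gamma<1$ and $T_\Theta$ is $\Gamma$-Lipschitz on $\mathcal U$. (ii) If LICQ fails, then $\|J\|=1$ and $I-J$ is singular.*

*Proof.* (i) The maximum defining $\rho$ is attained. By LICQ, every nonzero $v\in\operatorname{Range}(A^\top)$ has a nonzero entry outside $\mathcal A$. Hence $\rho<1$, and so $\Gamma<1$.

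Let $\|y\|=1$. On $\mathcal U$, the term $v_iz_i^-+cu_iz_i^+$ of (3) is $L_i$-Lipschitz in $z_i$, where $L_i=\max\{|v_i|,|cu_i|\}$ for $i\in\mathcal A$ and $L_i=|cu_i|$ otherwise. These constants satisfy

$$
\sum_iL_i^2\le\rho^2\|v\|^2+c^2\|u\|^2\le\Gamma^2.
$$

For $z,z'\in\mathcal U$, the Cauchy-Schwarz inequality therefore gives

$$
\langle y,T_\Theta(z)-T_\Theta(z')\rangle\le\sum_iL_i|z_i-z_i'|\le\Gamma\|z-z'\|.
$$

Maximizing over $y$ proves (i).

(ii) The rows of $A$ are independent, and so are the $e_i$. Failure of LICQ thus provides a nonzero $v\in\operatorname{Range}(A^\top)$ supported on $\mathcal A$. By (4), $J^\top v=v$, so $I-J$ is singular and $\|J\|\ge1$. By (5), $\|J\|\le1$. ∎

**Corollary 4.** *Under the hypotheses of Theorem 2, $G_\Theta=B^\top\bar g/(\alpha\gamma)$. If $BB^\top$ is positive definite on $\operatorname{Null}(A)$, and its condition number $\kappa$ there satisfies $\frac{\kappa-1}{\kappa+1}\|g\|<\|\bar g\|$, then $\langle p_\Theta,G_\Theta\rangle>0$.*

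*Proof.* Take $y=(I-J^\top)^{-1}g$. By (4),

$$
g_i=u_i\quad(i\in\mathcal A),\qquad g_i=\alpha\gamma u_i+v_i\quad(i\notin\mathcal A).
$$

Since $g$ vanishes on $\mathcal A$, we get $u\in\mathcal V$. For $h\in\mathcal V$ we have $\langle g-\alpha\gamma u,h\rangle=\langle v,h\rangle=0$, so $\bar g=\alpha\gamma u$. Differentiating (3) in $\Theta$ shows that $B^\top$ annihilates $\operatorname{Range}(A^\top)$. Hence $G_\Theta=B^\top u=B^\top\bar g/(\alpha\gamma)$, and $BB^\top$ maps $\operatorname{Null}(A)$ into itself.

Let $\mu_-\le\mu_+$ be the extreme eigenvalues of $BB^\top$ on $\operatorname{Null}(A)$. Following Wu Fung et al. (2022), we center the spectrum at its midpoint:

$$
BB^\top\bar g=\tfrac{\mu_++\mu_-}{2}\,\bar g+r,\qquad \|r\|\le\tfrac{\mu_+-\mu_-}{2}\|\bar g\|.
$$

Since $\langle g,\bar g\rangle=\|\bar g\|^2$ and $\kappa=\mu_+/\mu_-$,

$$
\alpha\gamma\langle p_\Theta,G_\Theta\rangle=\langle g,BB^\top\bar g\rangle\ge\tfrac{\mu_++\mu_-}{2}\|\bar g\|\Big(\|\bar g\|-\tfrac{\kappa-1}{\kappa+1}\|g\|\Big)>0.\qquad∎
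$$

**Remark 5.** Good conditioning of $B^\top B$ alone does not imply descent. Take $A=(1,1,1)$, $b=1$, $\alpha=\gamma=1$ and $\ell(x)=\|x-e_3\|^2$. With a single weight $\Theta$, let

$$
w_\Theta=\big(-\tfrac34,\ -\tfrac14+\Theta,\ 1-\Theta\big).
$$

For $\Theta$ near $0$ the minimizer is $x_\Theta=(\frac34+\frac\Theta2,\frac14-\frac\Theta2,0)$, because the objective gradient $(\frac\Theta2,\frac\Theta2,1-\Theta)$ there is constant on the support and larger off it. LICQ holds, and the derivative of $\ell(x_\Theta)$ at $\Theta=0$ is $\frac12$.

Here $B=(0,-1,1)^\top$, so $B^\top B=2$ has condition number $1$. However, $g=(\frac32,\frac12,0)$ gives $p_\Theta=-\frac12$, and a small step along $-p_\Theta$ increases the loss.
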